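# The Exact Price of DoS Attacks in Quantized Nash Equilibrium Seeking with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed Nash equilibrium (NE) seeking in smooth, strongly monotone games in which each player takes one independent noisy gradient sample per step. A Denial-of-Service (DoS) attack is an arbitrary pattern of packet losses on a directed graph, fixed independently of the noise and of the players' random choices. We classify all such attacks. The mean-square rate $1/k$ survives if and only if the information that players can have about each other at time $k$ is eventually at least as recent as a fixed fraction of $k$. The centralized asymptotic constant survives if and only if this fraction tends to one. In that case one-bit packets with shared randomness suffice, as do deterministic packets of fixed length. Whenever the rate $1/k$ survives, we find the optimal constant for Gaussian noise and attain it with packets whose length grows arbitrarily slowly. Under cumulative per-link loss budgets, we obtain the worst-case constant in closed form and attain it with one-bit packets and shared randomness.

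## I. Introduction

Players who cannot observe each other's actions must communicate in order to reach a NE [2]. Exponential convergence is known to survive quantization [3], [4] and DoS attacks [5]. Feng, Ye, Xie and Xu [1] treat both together. Their attacks hit all links at once and obey the duration and frequency constraints of [6]. Their zooming-in and holding scheme converges when $1/T+\Delta/\tau_D<1$, which guarantees that a positive fraction of the transmissions succeeds. They call this the maximum resilience, since beyond it some attack blocks everything.

This leaves open which individual attacks do harm, and how much. The question is especially relevant when gradients come from noisy data. The mean-square error then decays like $1/k$, and its optimal centralized constant is known [8], [9]. A player who holds still during an attack forgoes samples. A player who keeps sampling does so at an outdated estimate of a nonlinear game, and can later report only a few bits.

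Several sufficient conditions for centralized performance are known. They concern gossip under a spectral condition [10], bounded delays and bounded runs of losses [11], and communication schedules chosen by the designer [12], [13]. These works use real-valued messages. Efficient estimation from one-bit messages over reliable links is obtained in [14]. Lower bounds for NE seeking over noisy channels are given in [15]. To our knowledge, no necessary and sufficient condition on a loss pattern has been available, even without quantization.

We ask three questions. What is the smallest error under a given attack? Which attacks cost nothing? How many quantization levels are needed? Under the assumptions of Section II, the contributions are as follows.

- Let $J$ be the Jacobian of the pseudo-gradient at the NE, $\sigma_i^2$ the noise variance of player $i$, and $\tau_{ij}(k)$ the latest time from which information of $i$ can reach $j$ by time $k$. If the ratios $\tau_{ij}(k)/k$ are eventually bounded away from zero, player $j$ can achieve the mean-square error
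$$\sum_i \frac{(J^{-1})_{ji}^2\,\sigma_i^2}{\tau_{ij}(k)}+o(1/k)$$
with arbitrarily slowly growing packets. For Gaussian noise, no algorithm does better outside a null set of linear perturbations of the game (Theorems 1 and 2).
- We characterize the attacks that preserve the rate $1/k$ and those that preserve the centralized constant (Theorem 3). Some of the latter let only $O(\log k\,\log\log k)$ of the first $k$ packets through.
- If link $e$ may lose a fraction $p_e<1$ of its packets, counted from time zero, the worst attack divides the term of player $i$ by the largest value of $\prod_e(1-p_e)$ over paths from $i$ to $j$ (Theorem 4). For this result and for the centralized constant, two levels with shared randomness suffice.

Section II gives the framework and Section III the controller. Section IV contains the main results, Section V an example, and Section VI the conclusions. The lemmas are proved in the Appendix.

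**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\|Z\|_{L^r}=(\mathbb E\|Z\|^r)^{1/r}$. The symbol $o_P(1)$ denotes convergence to zero in probability, $a_+=\max\{a,0\}$, and $\mathbf 1$ is the vector of ones. The constant $C$ may change from line to line, but never depends on time or on a round number.

## II. Framework

*Communication graph.* The players $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are the nodes of a strongly connected directed graph with link set $\mathcal E$. Player $i$ has an action $x_i\in\mathbb R$ and a cost $f_i(x)$. Let $P_i=\partial f_i/\partial x_i$ and $P=[P_1\cdots P_N]^T$.

**Assumption 1.** $P$ is continuously differentiable and $l$-Lipschitz, and $(x-y)^T(P(x)-P(y))\ge\mu\|x-y\|^2$ for some $\mu>0$.

The unique NE $x^*$ solves $P(x^*)=0$. The Jacobian $J$ of $P$ at $x^*$ satisfies $\|J\|\le l$ and $\|J^{-1}\|\le1/\mu$. We denote its rows by $J_i$ and the entries of $J^{-1}$ by $c_{ji}$.

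**Assumption 2.** A bound on $x^*$ is known. After scaling, $x^*\in X:=[-1,1]^N$.

Both assumptions follow from those of [1].

### A. System description

The actions obey $x_i(k+1)=x_i(k)+u_i(k)$. Players learn about the game only through samples.

**Assumption 3.** In step $k$, player $i$ chooses a point $y_i(k)\in[-2,2]^N$ and observes
$$g_i(k)=P_i(y_i(k))+w_i(y_i(k),\xi_i(k)).$$
The variables $\xi_i(k)$ are independent over $i$ and $k$, and identically distributed over $k$. For each $y$, $\mathbb Ew_i(y,\xi_i)=0$ and $\mathbb E|w_i(y,\xi_i)|^3\le\bar\sigma^3$. The variance $\sigma_i^2(y)$ of $w_i(y,\xi_i)$ is continuous in $y$.

We put $\sigma_i=\sigma_i(x^*)$. The point $y_i(k)$ is a local estimate and need not agree with the actions being played.

The information of a player at time $k$ consists of its samples and received packets from the steps before $k$. An *algorithm* determines $x_i(k)$, $y_i(k)$ and the packets of step $k$ measurably from this information, possibly with randomization. The players know their indices, the time, and $N,\mu,l,\bar\sigma$.

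### B. DoS attacks

In each step one packet is sent on each link. An *attack* is an arbitrary fixed set of pairs (link, step) at which the packet is lost. A receiver notices a loss, but the sender gets no acknowledgment.

**Definition 1.** Let $i\ne j$. An *$L$-journey* from $i$ to $j$ in $[t,k]$ consists of a simple directed path $e_1,\dots,e_d$ from $i$ to $j$ and times $t=t_0<\dots<t_d\le k$, such that $e_h$ delivers at least $L$ packets in the steps $[t_{h-1},t_h)$. Let $\tau^L_{ij}(k)$ be the largest $t$ for which an $L$-journey exists, or $0$ if there is none. Put $\tau^L_{jj}(k)=k$ and $\tau_{ij}=\tau^1_{ij}$. The *freshness* of the attack is
$$\rho:=\liminf_{k\to\infty}\ \min_{i,j}\ \frac{\tau_{ij}(k)}k\in[0,1].$$

The time $\tau_{ij}(k)$ is the "view" used for temporal networks in [19].

### C. Quantizer

For an integer $q\ge1$, called the *resolution*, let $Q_q(a)$ be a multiple of $1/q$ in $[-q,q]$ nearest to $a$. Then
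$$|Q_q(a)|\le|a|+1,\qquad |Q_q(a)-a|\le1/q\quad\text{if }|a|\le q.\tag{1}$$

### D. Control objectives

For $\phi\in[0,1]^N$ define
$$V_j(\phi):=\sum_{i=1}^N\frac{c_{ji}^2\sigma_i^2}{\phi_i},\tag{2}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. The value $V_j(\mathbf 1)$ is the centralized asymptotic variance [8], [9].

**Definition 2.** An attack is *tolerable* if, for all $\mu,l,\bar\sigma$, some algorithm achieves $\mathbb E\|x(k)-x^*\|^2=O(1/k)$ for every game and noise satisfying Assumptions 1–3. It is *harmless* if, in the same sense, some algorithm achieves
$$\limsup_{k\to\infty}k\,\mathbb E|x_j(k)-x_j^*|^2\le V_j(\mathbf 1)\quad\text{for all }j.\tag{3}$$

The algorithms in this definition may know the attack and send real numbers. The objectives are to characterize both classes of attacks and to reach the optimal error with quantized packets.

## III. Quantized distributed NE seeking controller design

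The controller has two layers. A zoom loop keeps the sampling points within order $k^{-1/2}$ of $x^*$. Short reports then allow one Newton correction that uses almost all the samples. The design parameters are $\Lambda>1$ and caps $\bar\phi_{ij}\in(0,1]$. The caps equal $1$ except in Theorem 4 and Remark 2.

### A. Zoom loop

Put $\beta=2\sqrt\Lambda$, $\theta_m=\beta^{-m}$, $M=\lceil3lN\beta^2/\mu\rceil$ and
$$n_m=\big\lceil(2M+1)^NM^2\,\bar\sigma^2\,l^{-2}\beta^{2m+30}\big\rceil,$$
where we take $\bar\sigma>0$. The loop runs in rounds $m=0,1,\dots$. Round $m$ has a center $z_m$ and a range $R_m$, starting from $z_0=0$ and $R_0=1$. Its grid consists of the projections onto $X$ of the points $z_m+R_mv/M$, indexed by $v\in\{-M,\dots,M\}^N$.

In round $m$, player $i$ averages $n_m$ new samples at each grid point. It *votes* for the point if the average has absolute value at most $2l\sqrt N R_m/M$. These votes form a string of $(2M+1)^N$ bits. The player then keeps sampling at $z_m$ until it holds the votes of all players, and enters round $m+1$ with
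$$(z_{m+1},R_{m+1})=\begin{cases}\big(y,\ \max\{\theta_{m+1},\beta^{-2}R_m\}\big)&\text{if }y\text{ is the first grid point with }N\text{ votes},\\ (z_m,\ \beta R_m)&\text{if no point has }N\text{ votes}.\end{cases}\tag{4}$$
We call the two cases zooming in and zooming out.

All players compute the same sequence $(z_m,R_m)$. Let $m_i(t)$ be the round of player $i$ at time $t$, and let $m(t)=\min_im_i(t)$. Nobody leaves a round before everybody has entered it, so the rounds of two players differ by at most one.

The loop uses the *ordinary* steps, which are all steps except $n^2$, $n\ge1$. Step $n^2$ is a *probe*. In it, the player samples at its current center shifted by $n^{-1/4}$ in the coordinate $c\equiv n\pmod N$, and multiplies the sample by $n^{1/4}$.

### B. Reports and actions

Let $\bar y_i(t)$ and $\bar g_i(t)$ be the averages of $y_i(s)$ and $g_i(s)$ over the ordinary steps $s<t$. Let $\bar J_i(t)$ be the row whose entry $c$ is the average of the scaled probes of coordinate $c$ before $t$, or zero if there are none.

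For each resolution $q$, player $i$ issues a *report* at each time $t=\lceil(1+1/q)^h\rceil$, $h\ge0$. With $m'=(m_i(t)-1)_+$, the report lists $m'\bmod3$ and the componentwise quantized values
$$Q_q\big(\sqrt t\,(\bar y_i(t)-z_{m'})\big),\qquad Q_q\big(\sqrt t\,\bar g_i(t)\big),\qquad Q_q\big(\bar J_i(t)\big).\tag{5}$$
Its length $B_q$ depends only on $q$ and $N$. A report is computed only when it is needed.

Any player $j$ can identify $m'$, because $m_j(t)-2\le m'\le m_j(t)$. It therefore decodes approximations $\hat y_i,\hat g_i,\hat J_i$ of $\bar y_i(t),\bar g_i(t),\bar J_i(t)$.

At time $k$, a report is *recent* if $t\ge k/(2\Lambda)$. Its *age* is the number of later reports of the same player and resolution issued by time $k$. The age $a$ of a recent report satisfies $(1+1/q)^a\le4\Lambda$.

For each $i\ne j$, player $j$ selects, among the complete recent reports of $i$ that it holds, one that maximizes
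$$\min\{t/k,\ \bar\phi_{ij}\}-1/q.\tag{6}$$
Ties are broken by the indices $(q,h)$. Denote the time and resolution of this report by $t_i$ and $q_i$. For $i=j$, the player uses its own unquantized averages, with $t_j=k$.

Let $\hat J$ be the matrix with rows $\hat J_i$. If no report is missing, $\hat J$ is invertible, $\|\hat J\|\le2l$ and $\|\hat J^{-1}\|\le2/\mu$, player $j$ solves
$$\hat J_i(\hat x-\hat y_i)+\hat g_i=0,\qquad i\in\mathcal N.\tag{7}$$
Otherwise it takes $\hat x$ to be its current center. It chooses $u_j(k-1)$, at the end of step $k-1$, so that $x_j(k)=\hat x_j$.

### C. Packets

We use three formats. In each, a player relays the votes of its current and previous rounds. These rounds lie among four consecutive values known to the receiver, so a round is identified by its number modulo $4$.

*Format F (fixed length).* The packet lists all such vote bits held by the sender, with blanks for the missing ones.

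*Format G (growing length).* Fix a nondecreasing function $q_{\max}(k)\to\infty$. In addition to the content of Format F, the packet carries, for each player and each $q\le q_{\max}(k)$, the latest recent report held by the sender, together with its age. The packet length is bounded in terms of $q_{\max}(k)$, so it can grow as slowly as desired.

*Format B (one bit).* An *address* specifies either a vote bit by (player, round modulo 4, position), or a report bit by (player, resolution, age, position). Fix a probability distribution that gives positive mass to each of these countably many addresses.

In each step, the two ends of each link use shared randomness to draw an address and a fair bit $b$, independently of everything else. The sender transmits $1$ if it holds the addressed bit and that bit equals $b$. Otherwise it transmits $0$. A receiver that gets $1$ stores the value $b$ for the addressed bit, and it ignores zeros. Stored bits are therefore always correct.

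Whatever the value of the addressed bit, it equals $b$ with conditional probability $1/2$. Hence the execution has the same law as in the following system: a delivered packet hands over the addressed bit, if the sender holds it, whenever an independent fair coin shows heads. We analyze this system.

Let $\mathcal S$ be the $\sigma$-field generated by its addresses and coins. In the deterministic formats, $\mathcal S$ is trivial. Message lengths and batch sizes do not depend on the data. Therefore **the rounds $m_i(t)$, the use made of each step, and the selected pairs $(t_i,q_i)$ are $\mathcal S$-measurable, and $\mathcal S$ is independent of the noise.**

## IV. Main results

### A. Analysis of the two layers

The controller needs the inequality
$$\tau^L_{ij}(k)\ge k/\Lambda\quad\text{for all }i,j\text{ and all sufficiently large }k.\tag{8}$$
Assumptions 1–3 are in force in the next three lemmas. Let $D_m=\|z_m-x^*\|_\infty+R_m$. It bounds the maximum-norm distance from $x^*$ to every ordinary sampling point of round $m$.

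**Lemma 1.** For every $m$, $\mathbb E[D_m^3\mid\mathcal S]\le16\,\theta_m^3$ on the event that round $m$ is reached.

**Lemma 2.** Suppose that (8) holds with $L=1$ in Formats F and G, or for every $L$ in Format B. Then
$$\|\theta_{m(t)}\|_{L^3}\le C(t+1)^{-1/2}.\tag{9}$$

**Lemma 3.** Suppose that (9) holds. Fix $j$, an infinite set $\mathcal K$ of times, and $\phi\in(0,1]^N$. Suppose that, along $\mathcal K$ and for each $i\ne j$, a report is selected with probability tending to one, $q_i\to\infty$ in probability, and $t_i/k\ge\phi_i-o_P(1)$. Then
$$\limsup_{k\in\mathcal K}k\,\mathbb E|x_j(k)-x_j^*|^2\le V_j(\phi).\tag{10}$$

### B. The optimal error under a given attack

An algorithm can always guess the NE of one particular game, so a lower bound must concern a family of games. For $\eta\in\mathbb R^N$, let $\Gamma_\eta$ be the game with costs $f_i(x)-\eta_ix_i$.

**Theorem 1.** Let $P$ satisfy Assumption 1, and let $w_i=\sigma_i\xi_i$ with $\xi_i$ standard normal and $\sigma_i>0$. Fix an attack, a player $j$, and an infinite set $\mathcal K$ of times along which $\tau_{ij}(k)/k\to\phi_i$ for all $i$. Consider any algorithm. It may send real numbers and know $P$ and the attack, but not $\eta$. Then, for Lebesgue-almost every $\eta$,
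$$\limsup_{k\in\mathcal K}k\,\mathbb E|x_j(k)-x_j^*|^2\ge V_j(\phi),\tag{11}$$
where $x^*$ and $V_j$ refer to $\Gamma_\eta$.

*Proof.* We identify the samples that can influence player $j$. We then adapt Le Cam's argument that superefficiency occurs only on null sets [16, Ch. 8].

**Step 1.** Since $P$ is known, a sample of player $i$ is equivalent to $-\eta_i+\sigma_i\xi_i(s)$, wherever it is taken. A sample influences $x_j(k)$ only through a time-ordered chain of delivered packets, and such a chain contains a $1$-journey. Hence $x_j(k)$ is a function of the algorithm's randomness and of
$$-\eta_i+\sigma_i\xi_i(s),\qquad s<\tau_{ij}(k),\quad i\in\mathcal N.\tag{12}$$
This function does not depend on $\eta$.

**Step 2.** For a rational $v$ and an integer $k_0$, let $A$ be the set of $\eta$ for which $k\,\mathbb E|x_j(k)-x_j^*|^2\le v$ at all $k\in\mathcal K$ with $k\ge k_0$. Let $\eta^0$ be a Lebesgue density point of $A$. We show that $V_j(\phi)\le v$ at $\eta^0$.

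Draw $\eta=\eta^0+h/\sqrt k$, where $h$ has independent centered normal entries of variance $s^2$. By the density property, $\Pr(\eta\in A)\to1$. Thus, for every $K>0$,
$$\limsup_{k\in\mathcal K}\mathbb E\min\{k|x_j(k)-x_j^*(\eta)|^2,K\}\le v.\tag{13}$$

The NE $x^*(\eta)=P^{-1}(\eta)$ is continuously differentiable in $\eta$, so
$$\sqrt k\,\big(x_j^*(\eta)-x_j^*(\eta^0)\big)\to\sum_ic_{ji}h_i,$$
with $c_{ji}$ evaluated at $\eta^0$. Given the data (12), the sum on the right is normal with variance
$$\sum_i\frac{c_{ji}^2}{s^{-2}+\tau_{ij}(k)/(k\sigma_i^2)}\ \longrightarrow\ v_s:=\sum_i\frac{c_{ji}^2}{s^{-2}+\phi_i/\sigma_i^2}.$$

The truncated square loss is bounded and Lipschitz. For a normal target, its expectation is smallest when the estimate is the mean. Hence the left side of (13) is at least $\mathbb E\min\{v_sZ^2,K\}$, with $Z$ standard normal. Letting $K\to\infty$ and then $s\to\infty$ gives $V_j(\phi)\le v$.

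**Step 3.** If (11) fails at $\eta$, then $\eta$ lies in one of the countably many sets $A$ with $v<V_j(\phi)$. By Step 2 it is not a density point of that set. Such points form a null set by the Lebesgue density theorem. ∎

**Theorem 2.** Under Assumptions 1–3, the controller of Section III has the following properties.

i) With Format F, if $\rho>1/\Lambda$, then $\mathbb E\|x(k)-x^*\|^2\le C/(k+1)$.

ii) With Format G and caps $1$, if $\rho>1/\Lambda$, then for every $j$,
$$\mathbb E|x_j(k)-x_j^*|^2\le\sum_{i=1}^N\frac{c_{ji}^2\sigma_i^2}{\tau_{ij}(k)}+o(1/k).$$

iii) With Format B, suppose that (8) holds for every $L$. Fix $j$ and an infinite set $\mathcal K$ along which
$$\min\{\tau^L_{ij}(k)/k,\ \bar\phi_{ij}\}\to\phi_i\quad\text{for every }L\text{ and every }i\ne j.$$
Then (10) holds with $\phi_j=1$.

Thus the bound of Theorem 1 is attained under every attack with $\rho>0$. One bit attains it if, in addition, $\tau^L_{ij}(k)=\tau_{ij}(k)+o(k)$ for each $L$ and all $i,j$.

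*Proof.* Format F sends no reports, so each player plays its coordinate of its current center. Part i) then follows from Lemmas 1 and 2. For the other parts, Lemma 2 gives (9), and we check the remaining hypotheses of Lemma 3.

**Step 1 (part iii, delivery).** Fix $q$, $L$ and $i\ne j$. Consider the last report of $i$ with resolution $q$ issued by time $\tau^L_{ij}(k)$. Its time satisfies
$$t\ge\frac{\tau^L_{ij}(k)}{1+1/q}\ge\frac k{2\Lambda}$$
for large $k$. Its age up to time $k$ is therefore bounded. So there is $\pi_q>0$, independent of $k$ and $L$, such that in each step from $t$ to $k$ any given bit of this report is addressed, with heads, with probability at least $\pi_q$.

Follow each bit along an $L$-journey. By the union bound, player $j$ holds the whole report at time $k$ with probability at least
$$1-NB_q(1-\pi_q)^L.$$
The score (6) of this report is at least $\phi_i-2/q-o(1)$. Since $L$ and then $q$ are arbitrary, the best score is at least $\phi_i-o_P(1)$.

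**Step 2 (part iii, selection).** Every report of $i$ held by $j$ has $t\le\tau_{ij}(k)$. Hence the first term of (6) is at most $\phi_i+o(1)$. Together with Step 1, this forces $1/q_i=o_P(1)$ and $t_i/k\ge\phi_i-o_P(1)$. Lemma 3 now gives part iii).

**Step 3 (part ii).** By compactness, it suffices to prove (10) along every $\mathcal K$ on which the ratios $\tau_{ij}(k)/k$ converge. For fixed $q$ and large $k$, Format G carries the report of Step 1, or a later one, along a $1$-journey with certainty. Steps 1 and 2 therefore apply with $L=1$. ∎

### C. Maximum resilience

**Theorem 3.**

i) An attack is tolerable if and only if $\rho>0$.

ii) An attack is harmless if and only if $\rho=1$.

iii) Under Assumptions 1–3, the one-bit controller with $\Lambda=2$ achieves (3) under every attack with $\rho=1$. So does a deterministic controller with packets of fixed length. Neither depends on the attack.

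*Proof.* **Step 1 (necessity).** Take $P(x)=(I+\mathbf 1\mathbf 1^T)x$ and standard normal noise. Every entry of $J^{-1}=I-\mathbf 1\mathbf 1^T/(N+1)$ is nonzero, and $\Gamma_\eta$ satisfies Assumption 2 for small $\eta$. Choose $j$ and $\mathcal K$ so that the ratios $\tau_{ij}(k)/k$ converge and one limit equals $\rho$. Then $V_j(\phi)=\infty$ if $\rho=0$, and $V_j(\phi)>V_j(\mathbf 1)$ if $\rho<1$. Theorem 1 gives necessity in i) and ii).

Sufficiency in i) is Theorem 2 i). It remains to prove iii).

**Step 2 (one bit).** Let $\rho=1$, and fix $L$ and $\varepsilon\in(0,1)$. Split $[(1-\varepsilon)k,k)$ into $N-1$ blocks, each consisting of $L|\mathcal E|$ windows of nearly equal length. For large $k$, every window contains a $1$-journey between every ordered pair of players.

For every nonempty proper set $S$ of players, at least $L|\mathcal E|$ packets therefore leave $S$ in each block. Some single link leaving $S$ delivers at least $L$ of them. The set reached from any player by $L$-journeys thus grows in each block until it equals $\mathcal N$. Hence $\tau^L_{ij}(k)/k\to1$ for every $L$, and Theorem 2 iii) applies with $\phi=\mathbf 1$.

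**Step 3 (deterministic packets).** Use Format F with $\Lambda=2$, so that (9) holds. Add a second exchange, organized in *cycles* $c=1,2,\dots$. On entering a cycle, each player posts one bit. It enters the next cycle when it holds all $N$ posted bits. These bits are relayed exactly as votes are in Format F, so the packet length remains fixed. Since $\rho=1$, a cycle that everybody has entered by time $t$ is completed by everybody by time $t+o(t)$.

Assign to resolution $q$ the cycles whose numbers are odd multiples of $2^{q-1}$. These cycles run periodically through the positions $1,\dots,B_q$. In each of them, a player posts the bit in that position of its latest report of resolution $q$.

A receiver knows that a bit of cycle $c$ was posted between its own entry into cycle $c-1$ (time $0$ if $c=1$) and the time of reception. It stores the bit as part of a report only if no report time of resolution $q$ lies in that interval. Thus it always knows to which report the bit belongs.

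For fixed $q$, the number of cycles between consecutive report times tends to infinity. So for large $k$, everybody holds each player's second-latest report of resolution $q$, whose time is at least $k/(1+1/q)^2$. Rule (6) then gives $q_i\to\infty$ and $t_i/k\to1$. All timing is deterministic, and Lemma 3 yields (3). ∎

**Remark 1.** Suppose, as in [1], that all links fail together, and let $s_0<s_1<\cdots$ be the successful steps. For $s_r<k\le s_{r+1}$, $r\ge N$ and $i\ne j$, we have $s_{r-N+2}\le\tau_{ij}(k)\le s_r$. Hence
$$\text{tolerable}\iff\limsup_r\frac{s_{r+1}}{s_r}<\infty,\qquad\qquad\text{harmless}\iff\frac{s_{r+1}}{s_r}\to1.$$
The attacks allowed in [1] have bounded gaps $s_{r+1}-s_r$, so all of them are harmless. So is an attack with $s_r=\lceil e^{r/\ln r}\rceil$ for large $r$, which leaves only $O(\log k\,\log\log k)$ successful steps up to time $k$.

An attacker whose budget is counted from time zero, as in [7], can save up for long blackouts. Given $p_e\in(0,1)$, call an attack *$p$-bounded* if, for some $\kappa$ and all $k$, each link $e$ loses at most $p_ek+\kappa$ of its first $k$ packets. Put $\phi^*_{jj}=1$ and
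$$\phi^*_{ij}=\max_{\text{paths from }i\text{ to }j}\ \prod_{e\in\text{path}}(1-p_e),\qquad V_j^*=\sum_i\frac{c_{ji}^2\sigma_i^2}{\phi^*_{ij}}.\tag{14}$$

**Theorem 4.**

i) Under Assumptions 1–3, use the one-bit controller with caps $\bar\phi_{ij}=\phi^*_{ij}$ and $\Lambda>1/\min_{i,j}\phi^*_{ij}$. Then, for every $p$-bounded attack and every $j$,
$$\limsup_k k\,\mathbb E|x_j(k)-x_j^*|^2\le V_j^*.$$

ii) For every $j$ there is a $p$-bounded attack under which, in the setting of Theorem 1, every algorithm has $\limsup_kk\,\mathbb E|x_j(k)-x_j^*|^2\ge V_j^*$ for almost every $\eta$.

*Proof.* **Step 1.** For large $t$, link $e$ delivers at least $L$ packets between times $\lfloor(1-p_e)t-\kappa-L\rfloor$ and $t$. Applying this backwards along a best path gives, for each $L$,
$$\tau^L_{ij}(k)\ge\phi^*_{ij}k-O(1).\tag{15}$$
Part i) follows from Theorem 2 iii).

**Step 2.** Let $k_0=1$, $s_n=\lceil k_{n-1}/\min_ep_e\rceil$ and $k_n=(n+1)s_n$. In stage $n$, give each player $a$ the deadline
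$$d_a=s_n+\phi^*_{aj}(k_n-s_n).$$
Jam each link $e=(a,b)$ in the steps $[d_a,d_b)$, an interval that may be empty.

Since $\phi^*_{aj}\ge(1-p_e)\phi^*_{bj}$, every $t\in[d_a,d_b]$ satisfies $t-d_a\le p_e(t-s_n)$. Earlier stages caused at most $k_{n-1}\le p_es_n$ losses on $e$. Hence the attack is $p$-bounded with $\kappa=1$.

A packet delivered on $(a,b)$ in a step $s\ge d_a$ must have $s\ge d_b$. A journey that starts from $i\ne j$ at or after $d_i$ therefore makes its last hop in a step $s\ge d_j=k_n$. Thus $\tau_{ij}(k_n)<d_i$. With (15), this gives $\tau_{ij}(k_n)/k_n\to\phi^*_{ij}$, and Theorem 1 proves ii). ∎

**Remark 2.** If all links fail together under one cumulative budget $p$, Theorem 4 holds with $\phi^*_{ij}=1-p$ for all $i\ne j$. Indeed, the last $pk+O(1)$ steps contain $NL$ successful ones, which gives (15). For the converse, jam all links from $s_n+(1-p)(k_n-s_n)$ to $k_n$. The exponential dependence on distance in (14) therefore comes from attacking links at different times.

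**Remark 3.** Several ingredients are classical. Equation (7) is a one-step estimator [16, Sec. 5.7], and slope estimation by probing goes back to [21]. Geometrically growing batches were used for games in [12]. Zooming out after an error follows the ideas of adaptive quantization [17] and noisy search with backtracking [18]. The rounds form a synchronizer [20].

What is added here is a design that needs only a bounded number of bits each time the sample size grows by a constant factor, loses asymptotically no samples, and does not know which packets will arrive. Unlike the controller of [1], it keeps sampling during attacks. The results concern noisy gradients and do not replace the exponential rates of [1], [3], [4] for exact gradients.

## V. Numerical example

Consider the five-player energy consumption game used in [1], with costs
$$f_i=(x_i-x_i^d)^2+\Big(0.1\sum_nx_n+q_0\Big)x_i.$$
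Let the noise variances be equal and let the graph be a path with links in both directions. Then $J=2.1I+0.1\,\mathbf 1\mathbf 1^T$, so $c_{jj}^2=625\,c_{ji}^2$ for $i\ne j$.

The table gives the optimal worst-case asymptotic variance of an end player, divided by its centralized value. Here $p$ is the permitted fraction of losses. The entries are evaluated from the theorems and are not simulated.

| Attack model | Ratio | $p=0.5$ | $p=0.9$ | $p=0.98$ |
|---|---|---|---|---|
| Model of [1] | $1$ | $1$ | $1$ | $1$ |
| Cumulative, all links together | $\big(625+4/(1-p)\big)/629$ | $1.006$ | $1.06$ | $1.31$ |
| Cumulative, per link | $\big(625+\sum_{d=1}^4(1-p)^{-d}\big)/629$ | $1.04$ | $18.7$ | $1.01\times10^4$ |

The same fraction of losses can thus cost nothing or four orders of magnitude, depending on how the losses may be timed.

## VI. Conclusions and future research

With independent gradient noise, the effect of a fixed DoS attack is governed by the times $\tau_{ij}(k)$. The rate $1/k$ survives exactly when $\rho>0$, and the centralized constant survives exactly when $\rho=1$. For Gaussian noise and $\rho>0$, formula (2) gives the optimal constant.

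The results are asymptotic, and the design constants are very large. Practical finite-time versions remain to be found. Other open cases are the optimal order of the error when $\rho=0$, correlated noise, and attackers that observe the samples or the shared randomness.

## Appendix

### A. Proof of Lemma 1

Condition on $\mathcal S$. The voting samples of different rounds then occupy fixed disjoint sets of steps, and $(z_m,R_m)$ depends only on the voting samples of earlier rounds.

Call round $m$ *good* if all $N(2M+1)^N$ averages are within $l\sqrt N\theta_m/M$ of their means. By Chebyshev's inequality and the choice of $n_m$, a round is bad with conditional probability at most $\beta^{-30}$.

Since $R_m\ge\theta_m$, a good round has two properties.

- If $\|z_m-x^*\|_\infty\le R_m$, the loop zooms in. Indeed, some grid point $y$ has $\|y-x^*\|_\infty\le R_m/M$. Then $|P_i(y)|\le l\sqrt NR_m/M$ for all $i$, and $y$ gets all votes.
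- If the loop zooms in, then $|P_i(z_{m+1})|\le3l\sqrt NR_m/M$ for all $i$. Strong monotonicity gives
$$\|z_{m+1}-x^*\|\le\frac{3lNR_m}{\mu M}\le\beta^{-2}R_m\le R_{m+1}.$$

Write $R_m=\theta_m\beta^{a_m}$ with an integer $a_m\ge0$. Let $b_m$ be the least nonnegative integer with $\|z_m-x^*\|_\infty\le R_m\beta^{b_m}$. Put $U_m=a_m+3b_m$, so that $U_0=0$.

Zooming out gives $a_{m+1}=a_m+2$ and $b_{m+1}=(b_m-1)_+$. Zooming in gives $a_{m+1}=(a_m-1)_+$. It also gives $b_{m+1}\le b_m+3$, because the center moves by at most $R_m$ and $\beta\ge2$. Hence $U_{m+1}\le U_m+9$ in every round.

In a good round, zooming in gives $b_{m+1}=0$, and zooming out requires $b_m\ge1$. In both cases $U_{m+1}\le(U_m-1)_+$. Therefore
$$\mathbb E[\beta^{3U_{m+1}}\mid\mathcal S]\le1+(\beta^{-3}+\beta^{-30}\beta^{27})\,\mathbb E[\beta^{3U_m}\mid\mathcal S]\le1+\tfrac14\mathbb E[\beta^{3U_m}\mid\mathcal S].$$
So $\mathbb E[\beta^{3U_m}\mid\mathcal S]\le2$. The lemma follows from $D_m\le2\theta_m\beta^{U_m}$. ∎

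### B. Proof of Lemma 2

Let $T_m$ be the first time at which all players have entered round $m$. Any $n$ consecutive steps contain at most $\sqrt n+1$ probes. Hence all votes of round $m$ have been cast by time $T_m+C\beta^{2m}$.

Consider a time $t$ at which these votes have been cast. If $t$ is large enough for (8), the interval $[t,\lceil\Lambda t\rceil]$ contains an $L$-journey between every ordered pair of players. Until $T_{m+1}$, every player is in round $m$ or $m+1$ and relays the votes of round $m$.

In Formats F and G it follows that $T_{m+1}\le\lceil\Lambda t\rceil\le2\Lambda t$. In Format B, each vote bit is addressed, with heads, with probability at least some $\pi>0$ in each step. Given the past, the same conclusion fails with probability at most
$$N^3(2M+1)^N(1-\pi)^L.$$
Choose $L$ so that this is at most $1/(8\Lambda^2)$.

After a failure, repeat the argument from time $\lceil\Lambda t\rceil$. Given the past at the start, the number $G$ of attempts satisfies
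$$\mathbb E(2\Lambda)^{2G}\le\sum_{g\ge1}(4\Lambda^2)^g(8\Lambda^2)^{1-g}=8\Lambda^2.$$
Absorbing the starting time of (8) into $C$, we obtain
$$\|T_{m+1}\|_{L^2}\le3\Lambda\big(\|T_m\|_{L^2}+C\beta^{2m}\big).$$

Since $\beta^2=4\Lambda$, this gives $\|T_m\|_{L^2}\le C\beta^{2m}$. Thus $\Pr(m(t)=m)\le\Pr(T_{m+1}>t)\le C\beta^{4m}/t^2$ for $t\ge1$, and
$$\mathbb E\theta_{m(t)}^3\le\sum_{m\ge0}\beta^{-3m}\min\{1,C\beta^{4m}t^{-2}\}\le Ct^{-3/2}.\qquad∎$$

### C. Proof of Lemma 3

All limits are along $\mathcal K$. Put $t_i=k$ if no report of $i$ is selected. Then $t_i$ is $\mathcal S$-measurable and lies in $[k/(2\Lambda),k]$. All averages below are taken at $t_i$.

**Step 1 (sampling points).** By Lemma 1 and (9), every ordinary step $s$ satisfies
$$\|y_i(s)-x^*\|_{L^3}\le C(s+1)^{-1/2}.\tag{16}$$
The same bound holds for the current center of each player at any time $s$.

The distance $\|\bar y_i-x^*\|$ is at most $(C/k)\sum\|y_i(s)-x^*\|$, where the sum is over the ordinary steps $s<k$. The reference center in (5) has $m'\ge m(\lceil k/(2\Lambda)\rceil)-1$. Hence
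$$\|\bar y_i-x^*\|_{L^3}+\|z_{m'}-x^*\|_{L^3}\le Ck^{-1/2}.\tag{17}$$

**Step 2 (linearization).** By Assumption 1,
$$|P_i(y)-J_i(y-x^*)|\le\|y-x^*\|\,\omega(y),$$
where $\omega$ is bounded and tends to zero as $y\to x^*$. By (16) and Hölder's inequality with exponents $3$ and $6$, this remainder at $y_i(s)$ has $L^2$ norm $o(s^{-1/2})$. Summing as in Step 1 gives
$$\bar g_i=J_i(\bar y_i-x^*)+\bar w_i+r_i,\qquad\|r_i\|_{L^2}=o(k^{-1/2}),\tag{18}$$
where $\bar w_i$ is the average noise in the ordinary steps before $t_i$.

Given $\mathcal S$, the noise terms are martingale differences $d_s$. Burkholder's inequality [22, Thm. 2.10] and Minkowski's inequality give
$$\Big\|\sum_s d_s\Big\|_{L^3}\le C\Big(\sum_s\|d_s\|_{L^3}^2\Big)^{1/2}.$$
Together with (16) and the Lipschitz property of $P$, this yields
$$\|\bar w_i\|_{L^3}+\|\bar g_i\|_{L^3}\le Ck^{-1/2}.\tag{19}$$

**Step 3 (Jacobian).** Since $P(x^*)=0$, the scaled probe of step $n^2$, taken near the center $z$, equals
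$$J_{ic}+o(1)+O(n^{1/4}\|z-x^*\|)+n^{1/4}w_i.$$
Here $\mathbb E\|z-x^*\|\le C/n$. Each entry of $\bar J_i$ averages at least $\sqrt k/C$ probes, all with $n\le\sqrt k$. The average of the two bias terms therefore tends to zero in mean. The averaged noise has conditional variance $O(k^{-1/4})$. Hence $\bar J_i=J_i+o_P(1)$.

**Step 4 (quantization and correction).** By (17), (19) and Step 3, the arguments of $Q_{q_i}$ in (5) are bounded in probability. Since $q_i\to\infty$ in probability, (1) gives
$$\sqrt k(\hat y_i-\bar y_i)=o_P(1),\qquad\sqrt k(\hat g_i-\bar g_i)=o_P(1),\qquad\hat J=J+o_P(1).$$
In particular, (7) is used with probability tending to one. When it is used,
$$\hat x-x^*=\hat J^{-1}\big[\hat J_i(\hat y_i-x^*)-\hat g_i\big]_{i\in\mathcal N}.$$
Substituting (18) and using (17), we get
$$\sqrt k\,(x_j(k)-x_j^*)=-\sqrt k\sum_ic_{ji}\bar w_i+o_P(1).\tag{20}$$

The left side is bounded in $L^3$. When (7) is used, this follows from (1), (17), (19) and the bounds imposed on $\hat J$ and $\hat J^{-1}$. Otherwise it follows from the bound on the current center. The sum on the right is bounded in $L^3$ by (19). Hence the $o_P(1)$ term in (20) tends to zero in $L^2$.

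**Step 5 (variance).** Given $\mathcal S$, noise terms belonging to different steps or different players are orthogonal. By (16) and the continuity of the variances, $\mathbb E|\sigma_i^2(y_i(s))-\sigma_i^2|\to0$ along the ordinary steps. There are $t_i-O(\sqrt k)$ such steps before $t_i$. Therefore
$$k\,\mathbb E\Big(\sum_ic_{ji}\bar w_i\Big)^2=\sum_ic_{ji}^2\sigma_i^2\,\mathbb E\frac k{t_i}+o(1).$$
Finally, $k/t_i\le2\Lambda$ and $k/t_i\le1/\phi_i+o_P(1)$. The limit superior of the right side is thus at most $V_j(\phi)$. ∎
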